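# A SHORT ROUTE FROM SHADOW PRICES TO THE CORE OF PRODUCTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives short proofs of Flåm's two theorems on transferable-utility production games with finitely many players and finite stand-alone costs. Under his hypothesis on additive estimates, weak stability of the grand coalition's problem makes the core nonempty. The proof takes one chain of inequalities and one convergent subsequence. The same chain shows that a Lagrange multiplier yields a core allocation exactly when the grand coalition's estimate is tight at that multiplier, a proviso missing from the original statement. For separable games with convex penalties and $m$ resources, a single linear program bounds the core deficit by the sum of the $m$ largest individual convexity deficits. This lowers Flåm's factor $m+2$ to $m$, which is best possible.

*Mathematics Subject Classification*: 90C26, 90C46, 91A12. *JEL Classification*: C71.

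*Key words and phrases*: production games, core, deficit, shadow prices, basic solutions.

**1. Introduction.** The members of a finite nonempty set $I$ have a joint cost to divide. Acting by itself, a coalition $S\subseteq I$ would pay $C_S\in\mathbb R\cup\{+\infty\}$, with $C_\emptyset=0$. As in Flåm [7], we assume throughout that

$$C_I\le\sum_{i\in I}C_i<+\infty. \tag{1}$$

Given $D\ge0$, the *$D$-core* consists of all $c\in\mathbb R^I$ such that

$$\sum_{i\in I}c_i\ge C_I-D\qquad\text{and}\qquad\sum_{i\in S}c_i\le C_S\ \text{ for all }S\subseteq I. \tag{2}$$

The *core* is the $0$-core, and the *minimal deficit* is $d:=\inf\{D\ge0: D\text{-core}\neq\emptyset\}$. Set-up costs can make $d$ positive, as an extension of [7, Example 1.1] illustrates.

EXAMPLE 1.1 (*An industry with set-up costs*). Each of $n+1$ firms must deliver $1/n$ units of a good. A firm can produce any $x\in[0,1]$ at cost $\lceil x\rceil$. Any $n$ firms together pay $1$, while the whole industry pays $2$. Adding the constraints in (2) for the coalitions of size $n$ gives $\sum_i c_i\le1+1/n$. Hence $d\ge1-1/n$. ■

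The main result of [7], Theorem 4.1 there, derives a nonempty core from weak stability of the grand coalition's problem, and explicit core allocations from its Lagrange multipliers. A second result, Theorem 4.2, bounds $d$ for separable games. Our purpose is to prove both with fewer means.

The proof of the main result in [7] passes through approximate subgradients, saddle values, a duality gap estimate and linear programming duality. We show that all of these can be dropped: the price-generated allocations themselves form a bounded sequence whose limit points lie in the core.

The proof of the second result in [7] combines an epigraph formula from [3], the Shapley–Folkman lemma, and an inequality comparing $d$ with the nonconvexity of the value function. We replace all three by one finite linear program. Its dual solution supplies the allocation, and a basic primal solution bounds the deficit.

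Two phrases in [7, Theorem 4.1] must be read as they are used earlier in that paper.

- The saddle value must not only exist but equal $C_I$, as in [7, Proposition 3.2].
- The claim about multipliers needs the grand coalition's additive estimate to be an equality at the multiplier, as in the proof of [7, Proposition 4.2].

Without these provisos the respective claims are false; see Examples 3.1 and 3.2. The implication from $V(0)=V^{**}(0)$ to a nonempty core is proved below exactly as printed.

The ingredients have a long history. Charging players at common prices goes back to Shapley and Shubik [11] and Owen [9], and was applied to nonconvex costs by Evstigneev and Flåm [6]. The bounds (8) below appear in the introduction of [7], so our first proof economizes on that paper without adding a new tool. The linear program of Section 4 is a Dantzig–Wolfe master program [4], and counting its positive variables is a device familiar from Manne [8]. Related estimates of *duality gaps* are due to Aubin and Ekeland [1] and Bertsekas and Sandell [2]. Closest to our bound is that of Udell and Boyd [12], who obtain the sum of the $m$ largest nonconvexities for lower semicontinuous costs on compact sets with linear constraints. For a recent characterization of the core in another class of nonlinear games, see [5].

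Section 2 sets up the games, Section 3 proves the main result, and Section 4 treats the deficit. We write $\delta_K$ for the function equal to $0$ on $K$ and $+\infty$ elsewhere, and adopt the convention $+\infty-\infty=+\infty$.

**2. Production games.** Player $i$ has a nonempty set $\mathbb X_i$ of plans, and $\mathbb X_S:=\prod_{i\in S}\mathbb X_i$. Resources belong to a real vector space $\mathbb E$, and prices to a nonempty set $\mathbb Y$ of linear functionals on $\mathbb E$. The *conjugate* of an extended-real function $h$ on $\mathbb E$ is $h^*(y):=\sup_e\{\langle y,e\rangle-h(e)\}$, and its *biconjugate* is $h^{**}(e):=\sup_{y\in\mathbb Y}\{\langle y,e\rangle-h^*(y)\}$.

A nonempty coalition $S$ has a cost function $f_S:\mathbb X_S\to\mathbb R\cup\{+\infty\}$, a resource map $g_S:\mathbb X_S\to\mathbb E$, and a penalty $h_S:\mathbb E\to\mathbb R\cup\{+\infty\}$. These define

$$V_S(e):=\inf_{x\in\mathbb X_S}\{f_S(x)+h_S(g_S(x)+e)\},\qquad C_S:=V_S(0).$$

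The coalition's *Lagrangian* is

$$L_S(x,y):=\inf_{e}\{f_S(x)+h_S(g_S(x)+e)-\langle y,e\rangle\}=f_S(x)+\langle y,g_S(x)\rangle-h_S^*(y).$$

Put $\ell_S(y):=\inf_xL_S(x,y)$. Exchanging the two infima, and then taking $e=0$, gives

$$\ell_S(y)=\inf_e\{V_S(e)-\langle y,e\rangle\}=-V_S^*(y)\le C_S. \tag{3}$$

Write $V:=V_I$. The grand coalition's problem is *weakly stable* if $V^{**}(0)=V(0)$. By (3) this says

$$\sup_y\ell_I(y)=C_I. \tag{4}$$

A price $y$ with $\ell_I(y)=C_I$ is a *Lagrange multiplier*, and the problem is *stable* if one exists.

Since $\sup_y\inf_xL_I\le\inf_x\sup_yL_I\le C_I$, condition (4) also says that $L_I$ has saddle value $C_I$. If $h_I=h_I^{**}$, the middle term equals $C_I$, and existence of a saddle value is enough.

HYPOTHESIS ON ADDITIVE ESTIMATES [7]. *Each player $i$ has functions $F_i:\mathbb X_i\to\mathbb R\cup\{+\infty\}$, $G_i:\mathbb X_i\to\mathbb E$ and $H_i:\mathbb E\to\mathbb R\cup\{+\infty\}$ such that the charges*

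$$c_i(y):=\inf_{x_i\in\mathbb X_i}\{F_i(x_i)+\langle y,G_i(x_i)\rangle-H_i^*(y)\} \tag{5}$$

*satisfy, for every $y\in\mathbb Y$ and every nonempty $S\subseteq I$,*

$$\sum_{i\in S}c_i(y)\le\ell_S(y)\qquad\text{and}\qquad\ell_I(y)\le\sup_{z\in\mathbb Y}\sum_{i\in I}c_i(z). \tag{6}$$

In [7] each sum in (6) is written as a single infimum over the product of the plan sets. The two forms agree. In either one, the case $S=\{i\}$ gives $c_i(y)\le C_i<+\infty$, so the infimum of the separable sum is the sum of the infima.

**3. Shadow prices and the core.** The main result now follows directly.

THEOREM 3.1 (*Stability yields core allocations*). *Assume (1) and the hypothesis on additive estimates.*

(i) *If the grand coalition's problem is weakly stable, the core is nonempty. Indeed, it contains a limit of allocations $c(y^n)$ of the form (5).*

(ii) *The allocation $c(y)$ lies in the core iff $y$ is a Lagrange multiplier and $\sum_{i\in I}c_i(y)=\ell_I(y)$.*

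*Proof.* By (6) and (3), every price $y$ and nonempty coalition $S$ satisfy

$$\sum_{i\in S}c_i(y)\le\ell_S(y)\le C_S. \tag{7}$$

Thus $c(y)$ lies in the core iff both inequalities are equalities for $S=I$. (In that case every $c_i(y)$ is finite, because $C_I$ is.) This proves (ii).

For (i), use (4) and (6) to choose $y^n$ with $\sum_{i\in I}c_i(y^n)\ge C_I-1/n$. Applying (7) to single players gives

$$C_I-1-\sum_{j\ne i}C_j\le c_i(y^n)\le C_i. \tag{8}$$

So a subsequence of $c(y^n)$ converges in $\mathbb R^I$. By (7) and the choice of $y^n$, its limit satisfies (2) with $D=0$. ■

The equality required in (ii) holds at every price whenever $L_I(x,y)$ is the sum of the bracketed terms in (5). This includes the setting of [7, Proposition 4.1]. In all such games, *every* Lagrange multiplier generates a core allocation.

The next two examples justify the provisos made in the introduction. In both, $\mathbb E=\mathbb Y=\mathbb R$, each player has a single plan, and $f_S=F_i=0$.

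EXAMPLE 3.1 (*A saddle value below $C_I$*). Take three players, $G_i=1/2$, $g_S=|S|/2$, and $h_S(e)=H_i(e)=\lceil e\rceil$. Then $h_S^*=H_i^*=\delta_{\{1\}}$, so (6) holds, and $L_I$ has saddle value $3/2$. But $C_S=\lceil|S|/2\rceil$. This is the game of Example 1.1 with $n=2$, whose core is empty. ■

EXAMPLE 3.2 (*A multiplier with a slack estimate*). Take one player, $g_I=G_i=0$, $h_I=\delta_{\{0\}}$ and $H_i(e)=e^2/2$. Then $\ell_I\equiv0=C_I$ and $c_i(y)=-y^2/2$. So (6) holds and every price is a multiplier, yet $c(y)$ lies in the core $\{0\}$ only for $y=0$. ■

**4. Core deficit from one linear program.** In this section $m:=\dim\mathbb E$ is finite, and no stability is assumed. The game is *separable*: there are $f_i:\mathbb X_i\to\mathbb R\cup\{+\infty\}$, $g_i:\mathbb X_i\to\mathbb E$ and $h_i:\mathbb E\to\mathbb R\cup\{+\infty\}$ such that $f_S=\sum_{i\in S}f_i$, $g_S=\sum_{i\in S}g_i$, and $h_S$ is the infimal convolution of the $h_i$, $i\in S$. Consequently,

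$$C_S=\inf\Big\{\sum_{i\in S}[f_i(x_i)+h_i(e_i)]:\ \sum_{i\in S}[g_i(x_i)-e_i]=0\Big\}. \tag{9}$$

DEFINITION (*Vertical convexity deficit* [7]). Let $\mathcal E_i:=\{(g_i(x),t)\in\mathbb E\times\mathbb R: x\in\mathbb X_i,\ f_i(x)\le t\}$ and, with $\inf\emptyset=+\infty$,

$$\rho_i:=\inf\{r>0:\operatorname{Conv}\mathcal E_i\subseteq\mathcal E_i+\{0\}\times[-r,r]\}.$$

Suppose $r>\rho_i$, and take finitely many plans $x^k\in\mathbb X_i$ of finite cost, with weights $\lambda_k\ge0$ summing to $1$. The point $\sum_k\lambda_k(g_i(x^k),f_i(x^k))$ lies in $\operatorname{Conv}\mathcal E_i$, hence within vertical distance $r$ of $\mathcal E_i$. So some $x\in\mathbb X_i$ satisfies

$$g_i(x)=\sum_k\lambda_kg_i(x^k),\qquad f_i(x)\le\sum_k\lambda_kf_i(x^k)+r. \tag{10}$$

We use one textbook fact [10, Chapter 7]. *If a linear program $\min\{a^T\lambda:A\lambda=b,\ \lambda\ge0\}$ with $p$ equations has a nonempty bounded feasible set, then it has an optimal solution with at most $p$ positive entries, and its value equals $b^Tu$ for some $u$ with $A^Tu\le a$.*

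THEOREM 4.1 (*Bounding the core deficit*). *In a separable game satisfying (1), with $\dim\mathbb E=m<\infty$ and each $h_i$ convex,*

$$d\le R:=\max\Big\{\sum_{i\in J}\rho_i: J\subseteq I,\ |J|\le m\Big\}.$$

*Proof.* We may suppose $R<+\infty$. Fix $\varepsilon>0$. Below, $S$ ranges over the nonempty coalitions of finite cost, which include $I$. By (9), each such $S$ has plans $(x_{iS},e_{iS})_{i\in S}$ for which

$$a_{iS}:=f_i(x_{iS})+h_i(e_{iS}),\qquad b_{iS}:=g_i(x_{iS})-e_{iS}$$

satisfy

$$\sum_{i\in S}a_{iS}\le C_S+\varepsilon,\qquad\sum_{i\in S}b_{iS}=0. \tag{11}$$

Let each player mix the plans assigned to him by his coalitions. That is, choose weights $\lambda_{iS}\ge0$, $i\in S$, to

$$\text{minimize }\sum_{i,S}\lambda_{iS}a_{iS}\quad\text{subject to}\quad\sum_{S\ni i}\lambda_{iS}=1\ \ (i\in I),\qquad\sum_{i,S}\lambda_{iS}b_{iS}=0.$$

The feasible set is bounded, and it contains the point with $\lambda_{iI}=1$ for all $i$. There are $|I|+m$ equations. So there are an optimal $\lambda$ with at most $|I|+m$ positive entries, a vector $c\in\mathbb R^I$, and a linear functional $y$ on $\mathbb E$ such that

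$$c_i\le a_{iS}+\langle y,b_{iS}\rangle\ \ (i\in S),\qquad\sum_{i\in I}c_i=\sum_{i,S}\lambda_{iS}a_{iS}. \tag{12}$$

Summing the inequalities over $i\in S$ and using (11) gives $\sum_{i\in S}c_i\le C_S+\varepsilon$. Hence the charges $c_i-\varepsilon$ meet every coalition constraint in (2).

Each player has at least one positive weight, so the set $J$ of players with more than one has at most $m$ members. For $i\notin J$, let $x_i$ be the plan $x_{iS}$ of weight $1$. For $i\in J$, obtain $x_i$ from (10) with weights $\lambda_{iS}$ and $r=\rho_i+\varepsilon$. For all $i$, put $e_i:=\sum_S\lambda_{iS}e_{iS}$. Then

$$\sum_{i\in I}[g_i(x_i)-e_i]=\sum_{i,S}\lambda_{iS}b_{iS}=0.$$

By (9), (10), convexity of the $h_i$, and (12),

$$C_I\le\sum_{i\in I}[f_i(x_i)+h_i(e_i)]\le\sum_{i,S}\lambda_{iS}a_{iS}+\sum_{i\in J}(\rho_i+\varepsilon)\le\sum_{i\in I}c_i+R+|I|\varepsilon.$$

Thus $(c_i-\varepsilon)$ lies in the $(R+2|I|\varepsilon)$-core. Let $\varepsilon\downarrow0$. ■

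Since $R\le(m+2)\max_i\rho_i$, this contains [7, Theorem 4.2], and the lower semicontinuity assumed there is not needed. For $m\ge1$ we get $d\le m\max_i\rho_i$.

EXAMPLE 4.1 (*The factor $m$ is best possible*). Take $m$ copies of the industry in Example 1.1, each with its own good. Formally, a firm $i$ in industry $k$ has $\mathbb X_i=[0,1]$, $f_i(x)=\lceil x\rceil$, $h_i=\delta_{\{0\}}$ and $g_i(x)=(x-1/n)u_k$, where $u_k$ is the $k$th unit vector of $\mathbb R^m$.

From $x\le\lceil x\rceil\le x+1$ we get $\rho_i\le1$. Mixing the plans $0$ and $1$ with a small weight on $1$ shows that $\rho_i=1$. Now $C_I=2m$, whereas (2) lets each industry pay at most $1+1/n$. So $d\ge m(1-1/n)$, which tends to $m$ as $n$ grows. ■

EXAMPLE 4.2 (*The bound does not cover the duality gap*). Take one player with $\mathbb X_i=[0,1]$, $\mathbb E=\mathbb Y=\mathbb R$, $g_i(x)=x$, $h_i=\delta_{\{0\}}$, $f_i(0)=1$, and $f_i=0$ elsewhere. Since $f_i$ is convex, $R=0$. Yet $C_I=1$ and $\ell_I(y)=\min\{0,y\}$, so the duality gap is $1$. Theorem 4.1 therefore cannot be obtained by bounding the duality gap of the original problem. Restricting each player to finitely many plans is what avoids this obstacle. ■

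**5. Conclusion.** Under additive estimates, no coalition can block charges generated by a common price. Weak stability lets those charges cover the total cost in the limit, and finite stand-alone costs ensure that a limit exists. For separable games with convex penalties and $m$ resources, prices can instead be read off a finite linear program. At most $m$ players then mix their plans, and only their nonconvexities enter the bound on the deficit.

**References**

[1] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Mathematics of Operations Research 1 (1976), 225–245.

[2] D. P. Bertsekas and N. R. Sandell, *Estimates of the duality gap for large-scale separable nonconvex optimization problems*, Proc. 21st IEEE Conference on Decision and Control (1982), 782–785.

[3] A. Bourass and E. Giner, *Kuhn-Tucker conditions and integral functionals*, J. Convex Analysis 8 (2001), 533–553.

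[4] G. B. Dantzig and P. Wolfe, *Decomposition principle for linear programs*, Operations Research 8 (1960), 101–111.

[5] D. Du, Q. Fang, B. Liu, T. Lu and C. Wu, *Full characterization of core for nonlinear optimization games*, arXiv:2601.13124 (2026).

[6] I. V. Evstigneev and S. D. Flåm, *Sharing nonconvex costs*, J. Global Optimization 20 (2001), 257–271.

[7] S. D. Flåm, *Production games, core deficit, duality and shadow prices*, Banach Center Publications 71 (2006), 103–114.

[8] A. S. Manne, *Programming of economic lot sizes*, Management Science 4 (1958), 115–135.

[9] G. Owen, *On the core of linear production games*, Mathematical Programming 9 (1975), 358–370.

[10] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[11] L. S. Shapley and M. Shubik, *On market games*, J. Economic Theory 1 (1969), 9–25.

[12] M. Udell and S. Boyd, *Bounding duality gap for separable problems with linear constraints*, Computational Optimization and Applications 64 (2016), 355–378.
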